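# Sharp uniform estimation of a censored regression function with pairwise interactions when the number of covariates grows

Claude

*Autonomous unpublished manuscript*

**Abstract:** We estimate a conditional survival probability from $n$ right censored observations, in the additive model with pairwise interactions and $d$ uniformly distributed covariates. For every Hölder smoothness $s>0$, and throughout the range $\log n\ll d\ll n^{1/3}$, we find the minimax sup-norm error with its exact constant. Its order is $\{d^3\log(n/d^3)/n\}^{s/(2s+2)}$. Marginal integration is asymptotically the best linear method, but no linear method is optimal: for $s\le9$, linear methods need exactly four times as many observations as the best estimator. The narrowest asymptotic simultaneous 100% confidence bands follow.

## 1. Introduction

Let $Y$ be a lifetime, $C$ a censoring time and $\mathbf X=(X_1,\dots,X_d)$ a vector of covariates. We observe $n$ independent copies of $(Z,\delta,\mathbf X)$, where $Z=\min(Y,C)$ and $\delta=\mathbb 1_{\{Y\le C\}}$. For a fixed $\tau>0$, the object of interest is
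$$m(x)=\mathbb P(Y>\tau\mid\mathbf X=x).$$
The usual remedy for the curse of dimensionality is to suppose that $m$ is additive, possibly with low-order interactions [18, 19]. With $N=\binom d2$, we work under the model
$$m(x)=\mu+\frac1d\sum_j m_j(x_j)+\frac1N\sum_{j<k}m_{jk}(x_j,x_k).\tag{1.1}$$
The normalization keeps $m$ of order one as $d$ grows.

For fixed $d$ and no interactions, Debbarh and Viallon [6] obtained a uniform law of the logarithm for marginal integration estimators under censoring. Following Deheuvels and Mason [7], they deduced bands whose simultaneous coverage tends to one. Two questions arise. How many covariates can such bands accommodate? And can any other method give narrower bands?

Earlier work suggests that the second answer is no. Korostelev [14] and Donoho [8] showed that a well-chosen kernel estimator attains the exact minimax sup-norm constant over a Hölder ball. Its error is the maximal bias plus the term given by the law of the logarithm. This theory was extended to anisotropic and additive classes by Bertin [1, 2], and to inhomogeneous random designs by Gaïffas [11]. These results concern a fixed dimension. For additive regression in growing dimension under quadratic loss, see [10].

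We answer both questions for (1.1). Adding up bands for the separate components would require $d^4=o(n)$, whereas $d^3=o(n)$ is enough. The reason is that noise terms which share coordinates cannot all be extreme at the same point, as in the spin glass model of Bolthausen and Kistler [4]. Our main result is that, when $d\gg\log n$, the law of the logarithm no longer gives the best possible accuracy. A nonlinear estimator does strictly better than every linear one, and we compute the optimal constant for every smoothness. We know of no earlier Hölder class of known smoothness and radius for which the exact sup-norm constant has been found and requires a nonlinear estimator.

## 2. Hypotheses and notation

Fix $s,L>0$ and $0<a<1/2$. With $s_0=\lceil s\rceil-1$ and Euclidean norms, set
$$[g]_s=\sup_{u\ne u'}\frac{|D^{s_0}g(u)-D^{s_0}g(u')|}{|u-u'|^{s-s_0}}.$$
Let $\mathcal M$ be the class of functions $m:[0,1]^d\to[a,1]$ of the form (1.1) whose components integrate to zero in each of their variables and have seminorm $[\cdot]_s$ at most $L$. We assume the following.

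$(C.1)$ $C$ is independent of $(Y,\mathbf X)$. Its survival function $G$ is continuous, does not depend on $n$, and satisfies $G(\tau)>0$.

$(C.2)$ $\mathbf X$ is uniform on $[0,1]^d$.

$(C.3)$ $m\in\mathcal M$.

$(H)$ $d=d_n$ satisfies $d/\log n\to\infty$ and $d^3/n\to0$.

For a given $G$, let $\mathcal P$ be the set of laws satisfying $(C.1\text{-}2\text{-}3)$. Errors are measured in the sup-norm $\|\cdot\|_{\mathcal C}$ on $\mathcal C=[a,1-a]^d$.

**Remark 2.1.** Nothing else is assumed about the conditional law of $Y$. Our estimators do not use $G$, and our lower bounds hold even when $G$ is known.

Put $\gamma=s/(2s+2)$, and introduce the optimal recovery constant
$$\kappa=\sup\{g(0):\ g:\mathbb R^2\to\mathbb R,\ [g]_s\le1,\ \|g\|_2\le1\}.$$
Further set
$$\varsigma_n^2=\frac{d^3\log(n/d^3)}{8(s+1)G(\tau)\,n},\qquad h=\Big(\frac{\varsigma_n}L\Big)^{1/(s+1)},\qquad r_n=\kappa Lh^s,\qquad H=d\log\frac1h.\tag{2.1}$$
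Under $(H)$, we have $h\to0$, $H/\log n\to\infty$ and
$$\varsigma_n^2\sim \frac{NH}{2G(\tau)n}.\tag{2.2}$$

We now define the marginal integration estimator. Given a small $\eta>0$, split the sample into a first part and a *pilot* part, each of size $n_0=\lfloor\eta n\rfloor$, and a *main* part of size $n_1=n-2n_0$. Let $G^\star$ be the Kaplan–Meier estimator of $G$ from the first part, and put $p=G^\star(\tau)$. In all our estimators, $h$ is computed with $p$ in place of $G(\tau)$. Using independent uniform variables $U_i$, give the other observations the synthetic responses
$$\xi_i=\mathbb 1\{Z_i>\tau\}-\delta_i\,\mathbb 1\{Z_i\le\tau,\ U_i\le p/G^\star(Z_i)\}.$$
Let $\Pi$ be the orthogonal projection of $L_2([0,1]^2)$ onto the functions that integrate to zero in each variable. Fix a smooth, compactly supported kernel $K_0$ on $\mathbb R$ that reproduces polynomials of degree $s_0$. For a compactly supported Lipschitz kernel $K$ on $\mathbb R^2$, write $K_h=h^{-2}K(\cdot/h)$ and set
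$$\widehat m_K(x)=\frac12+\frac1{2pn_1}\sum_{i\ \rm main}\xi_i\Big\{1+\sum_j\Big[\frac1{h^2}K_0\Big(\frac{X_{ij}-x_j}{h^2}\Big)-1\Big]+\sum_{j<k}\Pi\big[K_h(\cdot-(x_j,x_k))\big](X_{ij},X_{ik})\Big\}.$$

An estimator is called *linear* if it is a sum of $n$ functions of $x$, the $i$-th of which involves only the outcome $(Z_i,\delta_i)$. Each term may also depend on all the covariates, on auxiliary randomization, on $G$, and on Kaplan–Meier estimates of $G$ on $[0,\tau]$. This covers $\widehat m_K$, as well as series, spline and backfitting smoothers of synthetic data whose tuning does not use the responses.

## 3. Main results

The first theorem identifies the best linear performance. In both theorems, $c>0$ does not depend on $n$, and the upper bounds hold for all large $n$.

**Theorem 3.1.** *Assume $(H)$.*

*(i) For every $\rho>1$, one can choose $\eta$ and $K$ so that*
$$\sup_{\mathcal P}\mathbb P\{\|\widehat m_K-m\|_{\mathcal C}>\rho r_n\}\le e^{-cH}.$$

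*(ii) There is an absolute constant $c_0>0$ such that, for every $\rho<1$ and every sequence of linear estimators $\widehat m$,*
$$\liminf_{n\to\infty}\sup_{\mathcal P}\mathbb P\{\|\widehat m-m\|_{\mathcal C}>\rho r_n\}\ge c_0.$$

The second theorem gives the optimum over all estimators. Set
$$\rho_s=\max\Big\{4^{-\gamma},\ \frac{(2-2\gamma)^{1-\gamma}}{(2-\gamma)^{2-\gamma}}\Big\}<1.\tag{3.1}$$

**Theorem 3.2.** *Assume $(H)$.*

*(i) For every $\rho>\rho_s$, there is an estimator $\widehat m$ such that*
$$\sup_{\mathcal P}\mathbb P\{\|\widehat m-m\|_{\mathcal C}>\rho r_n\}\le e^{-cH}.$$

*(ii) For every $\rho<\rho_s$ and every sequence of estimators $\widehat m$,*
$$\liminf_{n\to\infty}\sup_{\mathcal P}\mathbb P\{\|\widehat m-m\|_{\mathcal C}>\rho r_n\}\ge\tfrac12.$$

**Remark 3.1.** The ratio of the second term of (3.1) to the first increases with $s$, and equals one at $s\approx9.36$. Multiplying $n$ by a constant $t$ multiplies $r_n$ by $t^{-\gamma}+o(1)$. Linear estimators therefore need $\rho_s^{-1/\gamma}$ times as many observations as the best estimator. This factor is exactly $4$ for $s\le9$, and tends to $27/8$ as $s\to\infty$.

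The proofs are in Section 5. The idea behind Theorem 3.2(i) is as follows. The noise of a kernel estimator is large only because it is maximized over about $e^H$ points. A small pilot sample learns every feature of $m$ that is spread over many values of the coordinates. We show that whatever it misses is attached to a list of only $e^{o(H)}$ patterns, on which fresh noise is negligible. In the simplest case, the smoothed regression function at $x$ is then close either to the pilot value or to the kernel value, and the midpoint halves the stochastic error. The difficulty is that a pattern may fix only some of the coordinates. Proposition 5.1 handles this, and it produces the second term of (3.1).

### 3.1. Scope

The case $G(\tau)=1$ is uncensored binary regression, so the failure of linear methods is not caused by censoring. Some condition on $d$ is needed, since kernel estimators are optimal for a single bivariate Hölder function [1]. We do not treat $d=O(\log n)$, dependent covariates, or interactions of higher order. The optimal estimator uses $s$ and $L$ and performs an exhaustive search. We do not know whether its accuracy can be attained in polynomial time.

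## 4. Application

Let $\widehat r_n$ be $r_n$ computed with $p$. For $\rho>\rho_s$, the band
$$\big[\widehat m(x)-\rho\,\widehat r_n,\ \widehat m(x)+\rho\,\widehat r_n\big],\qquad x\in\mathcal C,$$
built on Theorem 3.2(i) has a failure probability that is summable in $n$, uniformly over $\mathcal P$. It is thus an asymptotic simultaneous 100% band in the sense of [6, 7], with the bias included.

Conversely, consider any band whose width is everywhere at most $2\rho r_n$, with $\rho<\rho_s$. It may be asymmetric and of variable width. Theorem 3.2(ii), applied to its midpoint, shows that its worst-case coverage is at most $1/2+o(1)$.

For instance, when $s=1$ the extremal function for $\kappa$ is a cone and $\kappa^4=6/\pi$. The smallest half-width is then equivalent to
$$\Big\{\frac{3L^2d^3\log(n/d^3)}{32\pi\, G(\tau)\,n}\Big\}^{1/4}.$$
For constant-width bands centered at a linear estimator, $32$ must be replaced by $8$.

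## 5. Proofs

An event is *negligible* if its probability is at most $e^{-cH}$ for some $c>0$ and all large $n$, uniformly over $\mathcal P$. The letter $M$ denotes constants that do not depend on $n$. They may depend on $\eta$, but not on the tolerance $\varepsilon$ used below. The constants in $O(\eta)$ depend on neither.

### 5.1. Three preliminary lemmas

**Lemma 5.1.** *In the upper bounds, we may assume that $p=G(\tau)+o(1)$ is nonrandom and that*
$$\mathbb P(\xi=1\mid\mathbf X)=p\,m(\mathbf X),\qquad\mathbb P(\xi=-1\mid\mathbf X)=p\{1-m(\mathbf X)\}.\tag{5.1}$$
*In particular, $\mathbb E(\xi\mid\mathbf X)=p(2m-1)$ and $\mathbb E(\xi^2\mid\mathbf X)=p$.*

PROOF. Put $w=\sup_{[0,\tau]}|G^\star-G|$. Since $\mathbb P(Y>\tau)\ge a$, Inequality A.1 shows that $\{nw^2>c'H\}$ is negligible for every $c'>0$. Condition on the first part of the sample, outside this event.

If $G(\tau)=1$, then (5.1) is exact. Otherwise, the law of $(\mathbf X,\xi)$ has density $1+O(w)$ with respect to (5.1). By Cauchy–Schwarz, an event of probability $e^{-cH}$ under (5.1) has actual probability at most $\exp(-cH/2+Mc'H)$. Take $c'$ small. $\square$

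Let $m_K$ be obtained from (1.1) by replacing each $m_{jk}(u)$ with $\int K_h(u'-u)m_{jk}(u')du'$.

**Lemma 5.2.** *Outside a negligible event, $\|\widehat m_K-m_K\|_{\mathcal C}\le(1+3\eta)\|K\|_2Lh^s$.*

PROOF. By $(C.2)$, the terms attached to different pairs $j<k$ are orthogonal. At a fixed $x$, the interaction part of $\widehat m_K$ is unbiased for that of $m_K$. Its variance is at most $V=N\|K\|_2^2/(4pn_1h^2)$, and its independent summands are bounded by $MV$. For $t=o(1)$, Bernstein's inequality gives the tail bound $2\exp\{-(1-o(1))t^2/2V\}$.

A grid of mesh $\varepsilon h$ has $e^{(1+o(1))H}$ points, and (2.2) gives
$$\sqrt{2HV}\sim(1-2\eta)^{-1/2}\|K\|_2Lh^s.$$
This controls the grid.

Next chain along grids of mesh $2^{-i}\varepsilon h$. The logarithm of the size of the $i$-th grid is at most $2H+id$. The bounds on the standard deviation and on the summands of its increments gain a factor $M2^{-i}\varepsilon$. Bernstein's inequality at the levels $M(1+i)2^{-i}\varepsilon h^s$ bounds the total oscillation by $M\varepsilon h^s$, outside a negligible event.

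The same argument, starting from mesh $h^2$, bounds the noise of the constant and main effects by $O(h^s/\sqrt d)$. Their bias is $O(h^{2s})$. Take $\varepsilon$ small. $\square$

From now on, $K$ is the kernel of Lemma A.1. Then $\|m_K-m\|_{\mathcal C}\le(1+\eta)(1-2\gamma)r_n$ and $\|K\|_2Lh^s\le(1+\eta)2\gamma r_n$. **Theorem 3.1(i)** follows from Lemma 5.2.

The next lemma is a form of the truncated second moment method; see [5].

**Lemma 5.3.** *Let $u_\alpha$, $\alpha\in\mathcal A$, be finitely many functions with mean zero under a law $P$. Suppose that, uniformly in $\alpha$, $\|u_\alpha\|_\infty\to0$ and $n\mathbb Eu_\alpha^2\sim\Sigma\to\infty$. For independent uniform $\alpha,\alpha'$, put $\varrho=(n\mathbb E_Pu_\alpha u_{\alpha'})_+/\Sigma$. If, for some fixed $\chi>0$,*
$$\mathbb E\exp\Big[\Sigma\min\Big\{\varrho,\ \frac\varrho{1+\varrho}+\chi\Big\}\Big]\to1,\tag{5.2}$$
*then the average of the laws $\{(1+u_\alpha)P\}^{\otimes n}$ is at total variation distance $o(1)$ from $P^{\otimes n}$.*

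*In particular, this holds if $\max_{\alpha\neq\alpha'}|n\mathbb Eu_\alpha u_{\alpha'}|\to0$ and $\limsup\Sigma/(2\log|\mathcal A|)<1$.*

PROOF. Let $\mathcal R_\alpha$ be the likelihood ratio. Under the $\alpha$-th law, $\log\mathcal R_\alpha$ has mean $\sim\Sigma/2$ and variance $O(\Sigma)$. Hence
$$\mathcal R'_\alpha=\mathcal R_\alpha\mathbb 1\{\log\mathcal R_\alpha\le(1+\chi)\Sigma/2\}$$
has expectation $1-o(1)$ under $P^{\otimes n}$. Clearly $\mathbb E\mathcal R'_\alpha\mathcal R'_{\alpha'}\le e^{\Sigma\varrho}$. For $0\le t\le1$, a second-order expansion also gives
$$\mathbb E\mathcal R'_\alpha\mathcal R'_{\alpha'}\le e^{(1-t)(1+\chi)\Sigma}\,\mathbb E(\mathcal R_\alpha\mathcal R_{\alpha'})^t\le\exp\big[\Sigma\{(1-t)^2+t^2\varrho+(1-t)\chi+o(1)\}\big].$$
Choose $t=1/(1+\varrho)\ge1/2-o(1)$. By (5.2), the average of the $\mathcal R'_\alpha$ tends to one in $L_2$. So the average of the $\mathcal R_\alpha$ tends to one in $L_1$.

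In the particular case, the diagonal contributes $|\mathcal A|^{-1}e^{\Sigma(1/2+\chi+o(1))}$ to (5.2), which tends to zero for small $\chi$. $\square$

### 5.2. Upper bound part: proof of Theorem 3.2(i)

We fix $\eta$, then $\varepsilon$, and then let $n\to\infty$. Let $\mathcal M_n\subset\mathcal M$ be a finite $e^{-n}$-net for the sup-norm. Moving $m$ to the nearest point of the net changes the law of the sample under (5.1) by at most $ne^{-n}$. We may therefore assume that $m\in\mathcal M_n$.

#### 5.2.1. Discretization

Put $K^\lambda=\lambda^{-2}K(\cdot/\lambda)$ and $\bar K=K^{1/\eta}$. Choose a finite set $\Lambda\subset(0,\infty)\setminus\{1/\eta\}$ such that, for all $\phi\in[0,1]$ and $e\in[0,5]$,
$$\min_{\lambda\in\Lambda}\big\{2(1-2\gamma)\phi\lambda^s+2\gamma\sqrt{e\phi}/\lambda\big\}\le2\cdot4^{-\gamma}\phi^{1-\gamma}e^\gamma+\eta.\tag{5.3}$$
This is possible by compactness, because the infimum over all $\lambda>0$ is the first term on the right. The functions
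$$\Psi_\lambda=(K^\lambda_h-\bar K_h)/\|K^\lambda_h-\bar K_h\|_2$$
annihilate polynomials of degree $s_0$.

A *lattice* is a product $\prod_j\mathcal V_j$, where each $\mathcal V_j$ consists of $q\asymp1/h$ equally spaced points. The spacing is a large multiple of $h$, so that translates of the $\Psi_\lambda$ to distinct points of $\mathcal V_j\times\mathcal V_k$ have disjoint supports, contained in $[0,1]^2$. The grid of mesh $\varepsilon h$ in $\mathcal C$ is covered by $(M/\varepsilon)^d=q^{o(d)}$ lattices. Since $d\log q\sim H$, a union bound lets us work on one lattice at a time.

Call the pairs $jk$ *edges*. An *array* $A$ is a family of vectors $A_{jk}(v,w)=A_{kj}(w,v)\in\mathbb R^\Lambda$, indexed by the edges and by $(v,w)\in\mathcal V_j\times\mathcal V_k$. We give $\mathbb R^\Lambda$ the maximum norm $\|\cdot\|$, and denote by $\Phi$ its set of signed coordinate functionals. For a lattice point $x$, a set $E$ of edges and a set $S\not\ni j$ of coordinates, put
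$$|A|_E=\frac1{\sqrt{|E|}}\Big\|\sum_{jk\in E}A_{jk}(x_j,x_k)\Big\|,\qquad A_j(v\mid x_S)=\frac1{\sqrt{|S|}}\sum_{k\in S}A_{jk}(v,x_k).$$
Both are zero for empty sets. We write $A_j(T\mid x_S)$ for the average over $v\in T$. By Cauchy–Schwarz, $|A|_E^2$ is subadditive over disjoint sets of edges.

The observed array is defined, for $j<k$, by
$$\widehat\theta_{jk}(v,w)_\lambda=\frac1{\sqrt{2pn_1\log q}}\sum_{i\ \rm main}\xi_i\,\Pi[\Psi_\lambda(\cdot-(v,w))](X_{ij},X_{ik}).$$
By (5.1) and (2.2), its expectation $\theta=\theta(m)$ satisfies
$$\theta_{jk}(v,w)_\lambda=t_n\int\Psi_\lambda(u-(v,w))\,m_{jk}(u)\,du,\qquad t_n^2\sim\frac{(1-2\eta)d}{N\varsigma_n^2}.\tag{5.4}$$
The integral is $O(h^{s+1})=O(\varsigma_n)$. Hence, for every $m\in\mathcal M$,
$$\|\theta_{jk}(v,w)\|\le M/\sqrt d.\tag{5.5}$$

Let $z=\widehat\theta-\theta$. Take functionals $\varphi_{jk}\in\Phi$ and real weights $f_{jk}(v,w)$ with $\sum f^2\le V$ and $\sum_{j<k}\max|f_{jk}|\le W$. The variable $\sum f\,\varphi z$ is a sum of independent centered terms. By orthogonality and disjointness of supports,
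$$\text{its variance is at most }\frac V{2\log q},\qquad\text{and each term is bounded by }\frac{Mh^sW}{d^{3/2}\log q}.\tag{5.6}$$
Bernstein's inequality therefore gives
$$\mathbb P\Big(\sum f\,\varphi z>t\Big)\le q^{-(1-o(1))t^2/V}\qquad\text{whenever }tW=O(d^{3/2}V).\tag{5.7}$$

#### 5.2.2. What the pilot sample misses

For subprobability vectors $\nu_j$ on the sets $\mathcal V_j$, put
$$A(\nu)=\sum_{j<k}\sum_{v,w}\nu_j(v)\nu_k(w)A_{jk}(v,w).$$
Let $\|A\|_\square$ be the supremum of $d^{-3/2}\|A(\nu)\|$ over those $\nu$ whose entries are at most $1/\ell_0$, where $\ell_0=\lceil16/(\eta\varepsilon^2)\rceil$. By multilinearity, it suffices to consider $\nu_j=\mathbb 1_{T_j}/\ell_0$ with $|T_j|\le\ell_0$. There are at most $(q+1)^{\ell_0d}$ such choices.

Let $\widehat\theta'$ be the analogous unbiased estimate of $\theta$ from the pilot part. It satisfies (5.7) with the exponent multiplied by $n_0/n_1$. Taking $V=W=d^2/\ell_0^2$, we see that $\{\|\widehat\theta'-\theta\|_\square>\varepsilon/2\}$ is negligible.

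Let $\widetilde\theta$ minimize $\|\widehat\theta'-\cdot\|_\square$ over $\theta(\mathcal M_n)$. Outside a negligible event, $D=\theta-\widetilde\theta$ satisfies
$$\|D\|_\square\le\varepsilon,\qquad\|D_{jk}(v,w)\|\le M_0/\sqrt d,\tag{5.8}$$
where $M_0$ is twice the constant in (5.5).

A *pattern* $y$ assigns lattice values to some of the coordinates, and its *size* is the number of these coordinates. Write $D(y)=\sum D_{jk}(y_j,y_k)$, the sum being over edges with both ends assigned. Put $c_1=\varepsilon/(2M_0)$.

The next lemma is where $d\gg\log n$ is essential. It uses the conditioning argument of Montanari [15] and Raghavendra and Tan [16], and its conclusion is in the spirit of container theorems [17].

**Lemma 5.4.** *To every $D$ satisfying (5.8), one can attach a list $\mathcal L$ of patterns, closed under restriction, with the following properties. First, $|\mathcal L|\le q^{o(d)}$, uniformly in $D$. Second, every pattern $y$ with $\|D(y)\|>4\varepsilon d^{3/2}$ extends a member of $\mathcal L$ of size at least $2c_1d$.*

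PROOF. Fix $\varphi\in\Phi$. Let $y$ be uniform on any nonempty family of patterns with $\varphi D(y)>4\varepsilon d^{3/2}$, and regard "unassigned" as a $(q+1)$-th value. Put $t=\lceil\sqrt{d\log q}\rceil$, so that $\log q\ll t\ll d$.

Reveal $t$ independent, uniformly chosen coordinates of $y$ one after another. By the chain rule, their successive conditional mutual informations with any $y_j$ sum to at most $\log(q+1)$. Hence there is a set $T$ of at most $t$ coordinates such that
$$d^{-2}\sum_{j,k}I(y_j;y_k\mid y_T)\le\frac{\log(q+1)}t=o(1).$$
Let $\nu_j$ be the conditional law of $y_j$ given $y_T$, restricted to $\mathcal V_j$. Pinsker's inequality and (5.8) give $\mathbb E\varphi D(\nu)\ge3\varepsilon d^{3/2}$.

Call $v$ *heavy* for $j$ if $\nu_j(v)>1/\ell_0$. Removing the heavy values and using (5.8), we get
$$\varphi D(\nu)\le\varepsilon d^{3/2}+M_0\sqrt d\,\sum_j\nu_j(\text{heavy values}).$$
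So the expected number of heavy coordinates of $y$ is at least $4c_1d$. With probability at least $2c_1$, there are at least $2c_1d$ of them.

For each value of $y_T$, add to $\mathcal L$ all patterns made of heavy values. This adds at most $(q+1)^t(\ell_0+1)^d=q^{o(d)}$ patterns and deals with a fraction $2c_1$ of the family. Repeat with the rest of the family. After $O(d\log q)$ repetitions for each $\varphi$, nothing remains. $\square$

Fix a rule for choosing $\mathcal L$ from $D$. Call a pattern *generic* for $D$ if it extends no member of $\mathcal L$ of size at least $c_1d$. Write $u\lesssim u'$ when $u\le u'+M\sqrt\varepsilon\,d$ for all large $n$. If $x_S$ and $x_J$ are generic and $S\cap J=\emptyset$, then
$$|D|^2_{JJ}\lesssim0,\qquad\sum_{j\in J}\|D_j(x_j\mid x_S)\|\lesssim0,\tag{5.9}$$
where $JJ$ is the set of edges within $J$.

Indeed, every restriction $y$ of $x_{S\cup J}$ satisfies $\|D(y)\|\le4\varepsilon d^{3/2}$. Together with (5.8), this gives the first bound. The second follows from (5.8) if $|S|\le\varepsilon d$. Otherwise, group the $j\in J$ according to the functional in $\Phi$ that attains the norm. For each group $J'$, the sum over the edges between $J'$ and $S$ is $D(x_{S\cup J'})-D(x_S)-D(x_{J'})$. So the group contributes at most $12\varepsilon d^{3/2}/\sqrt{|S|}$.

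Choose integers $\ell\to\infty$ with $\ell=q^{o(1)}$ and $|\mathcal L|\,\ell^{-c_1d}\to0$, uniformly in $D$. By a union bound,
$$\text{if }|T_j|=\ell\text{ for all }j\in J,\text{ a uniform point of }\textstyle\prod_{j\in J}T_j\text{ is generic with probability }1-o(1).\tag{5.10}$$

A *box* is a nonempty product $\prod_jV_j$ with $V_j\subset\mathcal V_j$. Put $\beta_j=\log|V_j|/\log q\in[0,1]$ and $\beta(J)=\sum_{j\in J}\beta_j$. A coordinate $j$ is *frozen* if $|V_j|=1$. A box is *admissible* for $D$ if it can be obtained from the whole lattice by at most $1/c_1+6/\varepsilon$ of the following moves.

1. Freeze the coordinates of a member of $\mathcal L$ at the values it prescribes.
2. Choose a set $S$ of frozen coordinates, with values $x_S$. For each unfrozen $j$, keep only those $v\in V_j$ for which $D_j(v\mid x_S)$ lies in one chosen cube of the grid of mesh $\varepsilon$ in $\mathbb R^\Lambda$.
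3. Freeze every coordinate with $|V_j|<\ell$ at one of its remaining values.

These moves can be made in at most $|\mathcal L|$, $e^{O(d)}$ and $\ell^d$ ways respectively. There are thus $q^{o(d)}$ admissible boxes.

#### 5.2.3. The estimator

A partition of the coordinates into four sets $B,S_1,S_2,R$ divides the edges into *cells*. These are the seven blocks
$$BB,\quad BS_1,\quad BS_2,\quad S_1S_1,\quad S_1S_2,\quad S_2S_2,\quad RR,$$
and the stars $jB$, $jS_1$, $jS_2$ for $j\in R$. Here $SS'$ denotes the set of edges joining $S$ to $S'$.

For a candidate $m'\in\mathcal M_n$, put $D=\theta(m')-\widetilde\theta$ and $z=\widehat\theta-\theta(m')$. We *accept* $m'$ if
$$\|\widehat m_{\bar K}-m'_{\bar K}\|_{\mathcal C}\le2\eta\|K\|_2Lh^s\tag{5.11}$$
and if, on each of our lattices, (5.8) and the following three conditions hold.

$(T.1)$ For every admissible box, every $x$ in it, every partition as above and every set $J$ of coordinates,
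$$\sum_{E}|z|_E^2\le\beta(J)+\varepsilon d,$$
where $E$ runs over the cells whose edges all lie within $J$.

$(T.2)$ For every admissible box, every nonempty set $S$ of frozen coordinates, every set $J$ of coordinates with $|V_j|\ge\ell$, and all $\varphi_j\in\Phi$, there exist sets $T_j\subset V_j$ of size $\ell$ such that
$$\sum_{j\in J}\varphi_jz_j(T_j\mid x_S)\ge\sum_{j\in J}\sqrt{\beta_j}-\varepsilon d.$$

$(T.3)$ For every pattern $x_S$, every $J$ disjoint from $S$, and all sets $T_j\subset\mathcal V_j$ of size $\ell$,
$$\sum_{j\in J}\|z_j(T_j\mid x_S)\|\le|J|+\varepsilon d.$$

Define $\widehat m(x)$ as the midpoint of the smallest and largest values of $m'(x)$ over the accepted candidates. If there are none, set $\widehat m=1/2$.

**Lemma 5.5.** *The true function is accepted outside a negligible event.*

PROOF. Lemma 5.2 gives (5.11), and (5.8) has been proved. Condition on the pilot part. This fixes the admissible boxes, independently of $z$.

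For $(T.1)$, the square root of the left side is a Euclidean norm in dimension at most $3d+7$. Express it through a fine net of the unit sphere and a choice of $\varphi\in\Phi$ for each cell. Together with the box, the partition and $J$, this makes $q^{o(d)}$ choices. There are also $q^{\beta(J)}$ values of $x_J$. Apply (5.7) with $V=1$, $W=d$ and $t^2=\beta(J)+\varepsilon d/2$.

For $(T.3)$, apply (5.7) with $t=|J|+\varepsilon d$, $V=t/\ell$ and $W=d^{3/2}/\ell$. The bound $q^{-(1-o(1))\ell t}$ outweighs the $e^{O(d)}q^{d+\ell|J|}$ choices, because $\ell\to\infty$.

For $(T.2)$, fix one of the $q^{o(d)}$ choices, and let $\Xi$ be the maximum of the left side over the sets $T_j$. We claim that
$$\mathbb E\Xi\ge\sum_{j\in J}\sqrt{\beta_j}-o(d).\tag{5.12}$$
Take $\ell$ disjoint groups in $V_j$, each of size $\lfloor|V_j|/\ell\rfloor=q^{\beta_j-o(1)}$, and select the best value in each. It suffices to show that the maximum of $\varphi_jz_j(v\mid x_S)$ over a group has expectation at least $\sqrt{\beta_j}-o(1)$. This expectation is nonnegative, so we may suppose that $\beta_j$ is bounded away from zero.

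Write $\varphi_jz_j(v\mid x_S)=\sum_if_v(\mathbf X_i,\xi_i)$, with $f_v$ centered. A translate $\Psi$ of $\Psi_\lambda$ satisfies $\|\Psi-\Pi\Psi\|_2^2=O(h)$. So (5.1) and (5.5) give
$$2n_1\log q\;\mathbb Ef_vf_{v'}=\mathbb 1_{\{v=v'\}}+O(h+n^{-1}\log q).$$
Fix $0<t<1$ and put $u_v=2t\sqrt{\beta_j}\,(\log q)f_v$. By (5.6), $\|u_v\|_\infty\to0$. The particular case of Lemma 5.3 applies, with $\Sigma=2t^2\beta_j\log q$.

Under the $v$-th alternative, $\sum_if_v$ has mean $t\sqrt{\beta_j}+o(1)$ and variance $o(1)$. Hence, under the true law as well, the maximum over the group is at least $t\sqrt{\beta_j}-o(1)$ with probability tending to one. Its negative part has expectation at most $\mathbb E|\sum_if_v|=o(1)$. Letting $t\uparrow1$ proves (5.12).

Finally, $\Xi$ is a maximum of centered sums with variances at most $d/(2\log q)$ and summands of size $o(1/\log q)$. By (5.12) and Inequality A.2, $(T.2)$ fails for the given choice with probability at most $q^{-cd}$. $\square$

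#### 5.2.4. Comparison of two accepted functions

The following deterministic statement is the central step.

**Proposition 5.1.** *Let $m^1,m^2$ be accepted, put $\Delta=\theta(m^1)-\theta(m^2)$, and let $x$ be a lattice point. There are disjoint sets of coordinates $B$ and $R$ such that*
$$|\Delta|^2_{E_0}\lesssim0,\qquad|\Delta|^2_{E_1}+\tfrac14|\Delta|^2_{E_2}\lesssim d-|B|,\tag{5.13}$$
*where $E_0=BB\cup RR$, $E_2=BR$, and $E_1$ consists of all other edges.*

PROOF. Superscripts refer to the two candidates, so that $\Delta=D^1-D^2=z^2-z^1$.

*Step 1: choice of the boxes.* We shrink two boxes containing $x$, one for each candidate, in rounds. In each round, first use move 1 in box $i$ until the restriction of $x$ to its unfrozen coordinates is generic for $D^i$. Let $F_i$ be the set of coordinates frozen at that moment, and put
$$B=F_1\cap F_2,\qquad S_1=F_1\setminus F_2,\qquad S_2=F_2\setminus F_1,\qquad R=(F_1\cup F_2)^c.$$
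Next use move 2 in box $i$, with $S=S_i$. Stop if, in each box, at most $\varepsilon d$ coordinates outside $F_i$ have fewer than $\ell$ values. Otherwise use move 3 and begin another round.

Each use of move 1 freezes at least $c_1d$ coordinates. Each round except the last increases $|F_1|+|F_2|$ by at least $\varepsilon d$. So the procedure stops, and both boxes are admissible. We keep the partition from the last round.

*Step 2: a large value of $D^i_j$ forces a small side.* For $j\notin F_i$, put $\alpha^i_j=\|D^i_j(x_j\mid x_{S_i})\|\le M_0$. We claim that
$$\sum_{j\notin F_i}\Big(\alpha^i_j+\sqrt{\beta^i_j}-1\Big)_+\lesssim0.\tag{5.14}$$
This is the analogue here of the detection boundary of the maximum test for sparse mixtures [9].

Take $i=1$. The claim is trivial if $S_1$ is empty. Otherwise, let $J$ be the set of $j$ for which the summand is positive and $|V^1_j|\ge\ell$. Choose $\varphi_j$ attaining the norm $\alpha^1_j$, and take the sets $T_j$ given by $(T.2)$ for the first candidate. By move 2,
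$$\varphi_jD^1_j(T_j\mid x_{S_1})\ge\alpha_j^1-\varepsilon.$$
The pattern $x_{S_1}$ is generic for $D^2$, since $S_1\cap F_2=\emptyset$. Averaging (5.9) over $\prod_JT_j$ and using (5.10), we obtain $\sum_J\|D^2_j(T_j\mid x_{S_1})\|\lesssim0$. As $z^2=z^1+D^1-D^2$, it follows that
$$\sum_{j\in J}\Big(\alpha^1_j+\sqrt{\beta_j^1}\Big)\lesssim\sum_{j\in J}\varphi_jz^2_j(T_j\mid x_{S_1})\lesssim|J|.$$
The last step is $(T.3)$ for the second candidate. The coordinates with $|V_j^1|<\ell$ contribute at most $M_0\varepsilon d$. This proves (5.14).

*Step 3: the cells one by one.* Write $\mathcal E(E)=|z^1|_E^2+|z^2|^2_E$. We use the elementary bound
$$|z^2|^2_E\ge|\Delta|_E^2-2|\Delta|_E\,|z^1|_E,\tag{5.15}$$
and its counterpart with the candidates exchanged. By (5.5), $|\Delta|_E\le M\sqrt d$ for every $E$, and $|\Delta|_E\le M$ for every star.

By $(T.1)$ with $J=F_i$, we have $|z^i|_E^2\le\varepsilon d$ on the cells within $F_i$. This gives $|\Delta|_{BB}^2\lesssim0$, while (5.9) gives $|\Delta|^2_{RR}\lesssim0$. The first assertion of (5.13) follows. By (5.15), we also have
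$$|\Delta|_E^2\lesssim\mathcal E(E)\qquad\text{for }E=BS_1,\ S_1S_1,\ BS_2,\ S_2S_2.\tag{5.16}$$

On $S_1S_2$, the identity $2\Delta=z^2-z^1+D^1-D^2$ gives
$$|\Delta|^2_{S_1S_2}\le\mathcal E(S_1S_2)+|D^1|^2_{S_1S_2}+|D^2|^2_{S_1S_2}.$$
By subadditivity and (5.14),
$$|D^1|^2_{S_1S_2}\le\sum_{j\in S_2}(\alpha^1_j)^2\lesssim|S_2|-\beta^1(S_2),$$
and similarly for $D^2$. Let $\mathcal E_*$ and $Q_*$ be the sums of $\mathcal E(E)$ and of $|\Delta|_E^2$ over $S_1S_2$ and the four cells in (5.16). We have shown that
$$Q_*\lesssim\mathcal E_*+|S_1|+|S_2|-\beta^1(S_2)-\beta^2(S_1).\tag{5.17}$$

Now consider the stars $jS_1$, $j\in R$. Apply $(T.1)$ to the union of $S_1$ and the set of $j\in R$ with $|z^1|^2_{jS_1}>\beta^1_j$. With Cauchy–Schwarz, this gives
$$\sum_{j\in R}\Big(|z^1|_{jS_1}-\sqrt{\beta_j^1}\Big)_+\lesssim0.$$
By (5.9) for $D^2$, the terms $j\in R$ of (5.14) satisfy the same bound when $\alpha^1_j$ is replaced by $u_j=|\Delta|_{jS_1}$. Combine these two facts with (5.15) and the identity
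$$u^2-2u\sqrt\beta=2u^2+\beta-(u+\sqrt\beta)^2.$$
Treating the stars $jS_2$ in the same way, we obtain
$$2\sum_{j\in R}|\Delta|_{jS_i}^2\lesssim\sum_{j\in R}\mathcal E(jS_i)+|R|-\beta^i(R),\qquad i=1,2.\tag{5.18}$$
On the remaining stars, simply
$$\tfrac12|\Delta|^2_{jB}\le\mathcal E(jB).\tag{5.19}$$

*Step 4: summation.* Apply $(T.1)$ to both candidates with $J=R^c$. Since $\beta^i$ vanishes on $F_i$, (5.17) yields
$$Q_*\lesssim|S_1|+|S_2|.$$
Next add (5.17), (5.18) and (5.19), and apply $(T.1)$ to both candidates with $J$ equal to all the coordinates. The $\beta$ terms cancel, leaving
$$Q_*+2\sum_{j\in R}\big(|\Delta|^2_{jS_1}+|\Delta|^2_{jS_2}\big)+\tfrac12\sum_{j\in R}|\Delta|^2_{jB}\lesssim|S_1|+|S_2|+2|R|.$$
Average the last two displays and use subadditivity. This gives (5.13). $\square$

#### 5.2.5. Conclusion

**Lemma 5.6.** *Put $t=\gamma/(1-\gamma)$ and $k=4^t$. For $b,b'\ge0$ with $b+b'\le1$,*
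$$4^{-\gamma}(1-b)^\gamma\{1-(b+b')^2+2kbb'\}^{1-\gamma}\le\rho_s.$$

PROOF. For fixed $b$, the left side is largest at $b'=\min\{(k-1)b,1-b\}$. When $b'=1-b$, it equals $(2b)^{1-\gamma}(1-b)$, whose maximum is the second term of (3.1).

It remains to maximize, over $0\le b\le1/k$,
$$f(b)=t\log(1-b)+\log\{1+k(k-2)b^2\}.$$
If $k\le2+t$, then $f(b)\le-tb+k(k-2)b^2\le0=f(0)$. If $k>2+t$, then $f'$ has the sign of $k(k-2)\{2b-(2+t)b^2\}-t$, which increases on $[0,1/k]$. So the maximum is at an endpoint. The endpoint $b=0$ gives $4^{-\gamma}$, and $b=1/k$ belongs to the case $b'=1-b$. $\square$

Let $m^1,m^2$ be accepted, and let $x\in\mathcal C$ be a lattice point. For the sets $E_i$ of Proposition 5.1, put $\phi_i=|E_i|/N$ and $e_i=|\Delta|^2_{E_i}/d$. For small $\varepsilon$, we have $e_i\le5$. If $E_i$ is nonempty, let
$$g_i(u)=\frac1{|E_i|}\sum_{jk\in E_i}(m^1_{jk}-m^2_{jk})\big((x_j,x_k)+u\big).$$
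Then $[g_i]_s\le2L$. By (5.4), for every $\lambda\in\Lambda$,
$$\Big|\int\Psi_\lambda g_i\Big|\le(1+O(\eta))\,\varsigma_n\sqrt{e_i/\phi_i}.$$
Also $\|K_h^\lambda-\bar K_h\|_2\le(\lambda^{-1}+\eta)\|K\|_2/h$. Lemma A.1 and (5.3) therefore give
$$\phi_i\Big|g_i(0)-\int\bar K_hg_i\Big|\le r_n\big\{2\cdot4^{-\gamma}\phi_i^{1-\gamma}e_i^\gamma+O(\eta)\big\}.$$
By (5.11), $|m^1_{\bar K}(x)-m^2_{\bar K}(x)|=O(\eta)r_n$.

Put $b=|B|/d$ and $b'=|R|/d$, so that $\phi_1=1-(b+b')^2+o(1)$ and $\phi_2=2bb'+o(1)$. With $k$ as in Lemma 5.6, Hölder's inequality gives
$$\phi_1^{1-\gamma}e_1^\gamma+\phi_2^{1-\gamma}e_2^\gamma\le(\phi_1+k\phi_2)^{1-\gamma}(e_1+e_2/4)^\gamma.$$
For $\varepsilon$ small enough, (5.13) and Lemma 5.6 now yield
$$|m^1(x)-m^2(x)|\le\{2\rho_s+O(\eta)\}r_n.\tag{5.20}$$

It remains to pass from the grid to $\mathcal C$. Given $x\in\mathcal C$, reach a grid point $x'$ by moving each coordinate at most $\varepsilon h$ towards the center. The segment $x+t(x'-x)/(\varepsilon h)$, $0\le t\le h$, lies in $\mathcal C$. By (1.1), the restriction of $m^1-m^2$ to it has seminorm at most $M$. The one-dimensional interpolation inequality gives
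$$|(m^1-m^2)(x)-(m^1-m^2)(x')|\le M\varepsilon^{s\wedge1}\big(\|m^1-m^2\|_{\mathcal C}+h^s\big).$$
Thus (5.20) holds on all of $\mathcal C$ when $\varepsilon$ is small. By Lemma 5.5, the midpoint estimator has error at most $\{\rho_s+O(\eta)\}r_n$ outside a negligible event. $\square$

### 5.3. Lower bound part

Take $Y_i\in\{\tau,2\tau\}$, and put $I_i=\mathbb 1\{Y_i>\tau\}$. In this section, $p=G(\tau)$ and $\xi_i=(2I_i-1)\mathbb 1\{C_i\ge\tau\}$. The data are a function of the triples $(\mathbf X_i,C_i,\xi_i)$, whose joint law we denote by $\mathbb P_m$. The likelihood ratio of $\mathbb P_{1/2+f}$ to $\mathbb P_{1/2}$ is $\prod_i\{1+2\xi_if(\mathbf X_i)\}$.

When applying Lemma 5.3, we may replace a base function $1/2+f_0$ with $\|f_0\|_\infty=O(r_n)$ by $1/2$, at the cost of a factor $1+o(1)$ in the perturbations. Indeed, replace each $I_i$, with probability $\sqrt{r_n}$, by a Bernoulli variable of mean $1/2+f_0(\mathbf X_i)/\sqrt{r_n}$. This randomization maps $\mathbb P_{1/2+f/(1-\sqrt{r_n})}$ to $\mathbb P_{1/2+f_0+f}$ for every $f$, and it cannot increase total variation.

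For a given $\zeta>0$, rescale the function $g_0$ of Lemma A.1 to obtain $g$, supported in a ball of radius $O(h)$, with
$$[g]_s\le(1-\eta)L,\qquad\|g\|_2=(1-\eta)\zeta\varsigma_n,\qquad g(0)\ge(1-2\eta)\zeta^{2\gamma}r_n.\tag{5.21}$$
Let $\mathcal V\subset[a,1-a]$ consist of an even number $q\asymp1/h$ of points, spaced by a large multiple of $h$. A combination of translates of $g$ to $\mathcal V^2$ then has seminorm at most $[g]_s$ times its largest absolute coefficient. For vectors $\omega_j\in\mathbb R^{\mathcal V}$ and a set $E$ of edges, put
$$g_E[\omega](u)=\frac1N\sum_{jk\in E}\ \sum_{v,w}\omega_j(v)\omega_k(w)\,g(u_j-v,u_k-w).$$
We omit $E$ when it contains all the edges. If every $\omega_j$ sums to zero, the components are centered as required in $\mathcal M$.

A sign vector is *balanced* if it sums to zero. Given balanced $\sigma_1,\dots,\sigma_d$, let $x$ be uniform on $\prod_j\{v:\sigma_j(v)=1\}$, and put
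$$\omega^x_j=\mathbb 1_{\{x_j\}}-\frac2q\mathbb 1_{\{\sigma_j=1\}}.$$

**Lemma 5.7.** *If $|t|\zeta\to1$ and $\|m_0-1/2\|_\infty=O(r_n)$, then the average over $x$ of $\mathbb P_{m_0+tg[\omega^x]}$ is at total variation distance $o(1)$ from $\mathbb P_{m_0}$.*

PROOF. We may take $m_0=1/2$. By (2.2), Lemma 5.3 is to be applied with $\Sigma\sim2(1-\eta)^2d\log q$. For independent $x,x'$, put $\alpha=d^{-1}\#\{j:x_j=x_j'\}-2/q$. Since $\langle\omega_j^x,\omega_j^{x'}\rangle=\mathbb 1_{\{x_j=x'_j\}}-2/q$, we have $\varrho\le(1+o(1))\alpha^2$.

Each value $\alpha>1/10$ has probability at most $4^dq^{-\alpha d}$, while $\varrho/(1+\varrho)\le\alpha/2+o(1)$. For small $\chi$, these values contribute $o(1)$ to (5.2).

For $0<u\le1/10$ and large $q$, Bennett's inequality gives
$$\mathbb P(|\alpha|>u)\le2e^{-du\log(1+qu/2)/2}\le2q^{-4du^2}.$$
So the variables $q^{2d\alpha^2}\mathbb 1\{|\alpha|\le1/10\}$ are uniformly integrable. They tend to one in probability, because $\mathbb E\,d\alpha^2\le2/q$. As $e^{\Sigma\varrho}\le q^{2d\alpha^2}$, (5.2) follows. $\square$

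#### 5.3.1. Proof of Theorem 3.2(ii)

*The first term of (3.1).* Take $\zeta=1/2$, $m_0=1/2-g[\sigma]$ and $m_x=m_0+2g[\omega^x]$. All coefficients of the translates of $g$ are at most $1+4/q$ in absolute value, so these functions belong to $\mathcal M$. Moreover, $m_x(x)-m_0(x)=(2-o(1))g(0)$.

No estimate can be within $(1-\eta)g(0)$ of both $m_0$ and some $m_x$. By Lemma 5.7, the worst-case probability of a larger error is at least $1/2-o(1)$. By (5.21), $g(0)\ge(1-2\eta)4^{-\gamma}r_n$.

*The second term.* Put $b=(1-\gamma)/(2-\gamma)$ and $\zeta^2=1/(2b)$. Split the coordinates into $B$ and $R$, with $|B|=\lfloor bd\rfloor$, and fix $w_0\in\mathcal V$. For $k\in B$, let $\omega_k=\mathbb 1_{\{w_0\}}-1/q$. For $j\in R$, let $\omega_j=\sigma_j$ be independent, uniformly distributed balanced vectors. Then
$$m_\sigma=\tfrac12+g_{BR}[\omega]=\tfrac12+\sum_{j\in R}\sum_v\sigma_j(v)f_{j,v}$$
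belongs to $\mathcal M$. For fixed $j$, the functions $f_{j,v}$ have disjoint supports, and (2.2) gives $4pn\|f_{j,v}\|_2^2\sim2(1-\eta)^2\log q$.

We claim that, even given the other vectors, every rule recovers $\sigma_j$ with probability $o(1)$. Fix an integer $l$. In the function that generates the data, set to zero $l$ random positive entries and $l$ random negative entries of $\sigma_j$, one at a time. By the particular case of Lemma 5.3, each step changes the joint law of $\sigma$ and the data by $o(1)$. Afterwards, the $\binom{2l}l$ balanced completions are equally likely. Letting $l\to\infty$ proves the claim.

Now resample the $\sigma_j$ one after another, each from its conditional law given the data and the current values of the others. Each step preserves the joint law with the data. Call the result $\sigma'$. By the claim, $\mathbb P(\sigma'_j=\sigma_j)=o(1)$, uniformly in $j$.

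Whenever $\sigma_j'\ne\sigma_j$, balance provides an $x_j$ with $\sigma_j(x_j)=1$ and $\sigma'_j(x_j)=-1$. Taking $x_k=w_0$ on $B$, we find that, with probability tending to one,
$$\|m_\sigma-m_{\sigma'}\|_{\mathcal C}\ge(4-o(1))\,b(1-b)\,g(0).$$
The errors of an estimator with respect to $m_\sigma$ and to $m_{\sigma'}$ have the same law. So, with probability at least $1/2-o(1)$, its error is at least $(1-3\eta)(2b)^{1-\gamma}(1-b)r_n$. For our choice of $b$, this gives the second term of (3.1). $\square$

#### 5.3.2. Proof of Theorem 3.1(ii)

In the present submodel, Kaplan–Meier estimates of $G$ on $[0,\tau]$ depend only on the $C_i$. Given the covariates, the $C_i$ and any auxiliary randomization, a linear estimator therefore has the form
$$\widehat m(x)=w_0(x)+\sum_iw_i(x)(I_i-\tfrac12).$$

Take $\zeta=1$, let the $\sigma_j$ be independent uniform balanced vectors, and draw $x$ as before Lemma 5.7. Suppose that $\mathbb P\{w_0(x)\ge1/2\}\ge1/2$; in the other case, reverse all signs below. Put $m_\sigma=1/2-g[\sigma]\in\mathcal M$, and generate the data from
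$$m^*=m_\sigma+\Big(\frac q{q-2}\Big)^2g[\omega^x].$$
Given $x$, the $\sigma_j$ are independent, and
$$\mathbb E(\sigma_j\mid x)=\frac q{q-1}\Big(\mathbb 1_{\{x_j\}}-\frac1q\Big)=\frac q{q-2}\,\mathbb E(\omega_j^x\mid x).$$
Thus $\mathbb E(m^*\mid x)\equiv1/2$. Condition also on the covariates, the $C_i$ and the randomization. Then $U=\widehat m(x)-w_0(x)$ is centered.

We check that $\|U\|_4\le M\|U\|_2$, with $M$ absolute. The variable $U$ is the sum of the two orthogonal terms
$$\sum_iw_i(x)\{I_i-m^*(\mathbf X_i)\}\qquad\text{and}\qquad\sum_iw_i(x)\{m^*(\mathbf X_i)-\tfrac12\}.$$
For the first, the bound is immediate, since $m^*$ is uniformly close to $1/2$. The second is an orthogonal sum of linear and bilinear forms in the independent vectors $\sigma_j-\mathbb E(\sigma_j\mid x)$.

A linear form in one such vector is a centered sample sum without replacement, with sampling fraction close to $1/2$. It satisfies the bound by Hoeffding's convex comparison with sampling with replacement [12, Theorem 4]. Applying this twice, with Minkowski's inequality, gives the bound for each bilinear form. Burkholder's inequality, applied in each index, extends it to their sum.

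This moment comparison implies that $\mathbb P(U\ge0)$ is bounded below by an absolute positive constant. So, with probability at least some absolute $c_0>0$,
$$\widehat m(x)\ge\tfrac12=m_\sigma(x)+g(0),$$
and hence $\|\widehat m-m_\sigma\|_{\mathcal C}\ge g(0)$. The last event does not involve $x$. By Lemma 5.7, its probability is at least $c_0-o(1)$ when the data are generated from $m_\sigma$. Since $g(0)\ge(1-2\eta)r_n$, the proof is complete. $\square$

## Appendix

The following lemma is a compactly supported version of the optimal recovery duality used by Donoho [8].

**Lemma A.1.** *For every $\eta>0$, there are compactly supported functions $g_0$ and $K$ on $\mathbb R^2$, with $K$ smooth, such that*
$$[g_0]_s\le1,\qquad\|g_0\|_2=1,\qquad g_0(0)\ge(1-\eta)\kappa,\qquad\|K\|_2\le(1+\eta)2\gamma\kappa.$$
*Moreover, there is a ball centered at zero and containing the support of $K$ such that every $g$ defined on it satisfies*
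$$\Big|g(0)-\int Kg\Big|\le(1+\eta)(1-2\gamma)\kappa\,[g]_s.$$

PROOF. On a ball $\mathcal B$ of radius $t\ge1$ centered at zero, the derivatives of $g$ of order at most $s_0$ are bounded by $M([g]_s+\|g\|_2)$, with $M$ independent of $t$. In particular, $\kappa<\infty$. Let $0\le\chi\le1$ be smooth, equal to one near zero, and supported in the ball of radius $1/2$. Leibniz's rule gives
$$[\chi(\cdot/t)g]_s\le[g]_s+Mt^{-(s-s_0)}([g]_s+\|g\|_2),$$
where the norms on the right are taken over $\mathcal B$. Cutting off a nearly extremal function and rescaling produces $g_0$.

For $g$ on $\mathbb R^2$, scaling and the arithmetic–geometric mean inequality give
$$|g(0)|\le\kappa[g]_s^{1-2\gamma}\|g\|_2^{2\gamma}\le(1-2\gamma)\kappa[g]_s+2\gamma\kappa\|g\|_2.$$
By the cutoff bound, the outer inequality holds for functions on $\mathcal B$, up to a factor $1+\eta/2$, when $t$ is large. The Hahn–Banach theorem splits $g\mapsto g(0)$ into two linear functionals, dominated by the two terms on the right. The second is integration against some $K\in L_2(\mathcal B)$.

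Finally, convolve $K$ with a narrow smooth kernel that reproduces polynomials of degree $s_0$. This changes both bounds by arbitrarily little. $\square$

INEQUALITY A.1 (Bitouzé, Laurent and Massart [3]). Under independent censoring, the Kaplan–Meier estimator $G^\star$ based on $n$ observations satisfies, for an absolute constant $M$ and all $u>0$,
$$\mathbb P\Big\{\sqrt n\,\sup_t\mathbb P(Y>t)\,|G^\star(t)-G(t)|>u\Big\}\le2.5\,e^{-2u^2+Mu}.$$

INEQUALITY A.2 (Klein and Rio [13]). Let $\Xi=\max_f\sum_if(O_i)$, where the $O_i$ are independent and $f$ runs over a finite class. Suppose that $\mathbb Ef(O_i)=0$, $|f|\le U$ and $\operatorname{Var}\sum_if(O_i)\le V$. Then, for all $t>0$,
$$\mathbb P(\Xi\le\mathbb E\Xi-t)\le\exp\Big(-\frac{t^2}{2V+4U\,\mathbb E\Xi+2Ut}\Big).$$
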